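# A short proof of asymptotic normality for kernel averages of longitudinal data with continuous second moments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yao (2007) stated a limit theorem for smooth functions of kernel-weighted averages of longitudinal data under random design. We give a short proof, in which one elementary inequality for characteristic functions both removes the within-subject dependence and yields normality. No moment of order above two is used. We add one hypothesis, continuity of a local second moment at the point of estimation. It justifies a limit taken in the original argument, and an example shows that the printed theorem is false without it. Signed kernels for derivatives are also covered, provided that the normalizing factor diverges when the function is nonlinear. The same inequality gives a corrected form of the two-dimensional theorem under analogous conditions.

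*AMS subject classification:* 62G08; 60F05

*Keywords:* Asymptotic distribution; Characteristic function; Kernel smoothing; Longitudinal data; Within-subject dependence

## 1. Introduction

A longitudinal study follows independent subjects and records each of them at several times. Mean curves and covariance surfaces are commonly estimated by pooling the records and applying a kernel smoother. Measurements on one subject may be strongly dependent, but a narrow smoothing window seldom contains two of them. One therefore expects the smoother to have the same limit law as for independent data.

The effect of this dependence on kernel estimators was studied by Hart and Wehrly [6] and Lin and Carroll [7]. Following Bhattacharya and Müller [2], Yao [10, Theorem 1] formulated a limit theorem for smooth functions of general weighted averages. His argument computes the limiting means and covariances, but does not verify a condition for normality of the triangular array. Zhang and Wang [11] treated local linear estimators using Lyapunov's condition, and Shimizu [9] treated kernel regression under cluster sampling assuming at least four conditional moments. Both also cover denser sampling plans, in which the dependence affects the limit. The central limit theorem of Hansen and Lee [5] for clustered samples assumes uniformly integrable squares, a property that standardized kernel summands lack.

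This paper proves Yao's theorem by comparing the characteristic function of the smoother with the exponential of an integral over a *single* observation. The integral converges by dominated convergence, and the error is bounded by the Cauchy–Schwarz inequality. This one step replaces both the covariance calculation and the verification of a Lindeberg or Lyapunov condition for the subject totals. The comparison is a form of the classical method of accompanying compound Poisson laws [4]. Its two error terms are analogues of those in the Poisson approximation of Arratia et al. [1]; see also [3] for compound Poisson approximation under local dependence. Our contribution is its use in the present problem.

The theorem cannot be proved exactly as printed, because it admits a counterexample. We add the second-moment condition (M) below. With that one addition, we prove the whole statement for the nonnegative kernels specified in [10], under weaker conditions on the densities and on the numbers of observations. Signed kernels for derivatives are used later in [10], and we cover these too. For them, nonlinear functions require a divergent normalizing factor, a condition that also cannot be omitted.

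Section 2 contains the inequality, the main theorem and a corrected two-dimensional version. Section 3 applies the theorem to the mean curve. The counterexamples are given in Section 4, and Section 5 closes with some comments.

## 2. General limit theorems for random design

For each $n$ we observe $n$ independent and identically distributed (i.i.d.) subjects. Subject $i$ supplies $(T_{ij},Y_{ij})$, $1\le j\le N_i$. The motivating model is

$$Y_{ij}=X_i(T_{ij})+\varepsilon_{ij},\tag{1}$$

with random trajectories $X_i$ and measurement errors $\varepsilon_{ij}$. We drop the index $i$ for a generic subject and write $\bar N=n^{-1}\sum_iN_i$. The law of the positive integer $N$ may depend on $n$. The sampling plan is that of [10]:

**(A1)** Given $N$, the times $T_j$ are i.i.d. with density $f$, each $(T_j,Y_j)$ has density $g$, and each $(T_j,T_{j'},Y_j,Y_{j'})$ with $j\ne j'$ has density $g_2$. These densities depend on neither $N$ nor $n$.

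Expectations involving one or two fixed observations are taken under $g$ or $g_2$.

We use dominated convergence in the form given by Pratt [8]: if $|w_n|\le W_n$, $w_n\to w$ and $W_n\to W$ pointwise, and $\int W_n\to\int W<\infty$, then $\int w_n\to\int w$. This is Fatou's lemma applied to $W_n+W-|w_n-w|$.

Put $R(x)=e^{\mathrm ix}-1-\mathrm ix$. Then $|R(x)|\le x^2/2$, and $R(x)/x^2\to-1/2$ as $x\to0$.

**Lemma 1.** *Let $x_1,\dots,x_J$ be real random variables, where $J$ may be random and $E\sum_j|x_j|<\infty$. If $S_1,\dots,S_n$ are independent copies of $S=\sum_jx_j$, then*

$$\Big|Ee^{\mathrm i\sum_i(S_i-ES)}-\exp\Big\{nE\sum_jR(x_j)\Big\}\Big|\le\frac n2\Big\{E\sum_{j\ne j'}|x_jx_{j'}|+\Big(E\sum_j|x_j|\Big)^2\Big\}.\tag{2}$$

**Proof.** By telescoping and $|e^{\mathrm ix}-1|\le|x|$,

$$\Big|e^{\mathrm iS}-1-\sum_j(e^{\mathrm ix_j}-1)\Big|=\Big|\sum_j(e^{\mathrm i(x_1+\dots+x_{j-1})}-1)(e^{\mathrm ix_j}-1)\Big|\le\sum_{j'<j}|x_{j'}x_j|.$$

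Taking expectations bounds $|Ee^{\mathrm iS}-1-z|$, where $z=E\sum_j(e^{\mathrm ix_j}-1)$. Since $\operatorname{Re}z\le0$, we also have $|e^z-1-z|\le|z|^2/2\le(E\sum_j|x_j|)^2/2$. Both $Ee^{\mathrm iS}$ and $e^z$ lie in the closed unit disc, so $|(Ee^{\mathrm iS})^n-e^{nz}|\le n|Ee^{\mathrm iS}-e^z|$. Multiplication by $e^{-\mathrm inES}$ gives (2). □

### 2.1. The one-dimensional smoother

Fix an interior time $t$, integers $0\le\nu<k$, and real functions $\psi_1,\dots,\psi_l$. For a kernel $K_1$ and bandwidth $b=b(n)$, define

$$\Psi_{\lambda n}=\frac1{n(EN)b^{\nu+1}}\sum_{i=1}^n\sum_{j=1}^{N_i}\psi_\lambda(T_{ij},Y_{ij})K_1\Big(\frac{t-T_{ij}}b\Big),\qquad M_\lambda(u)=\int\psi_\lambda(u,y)g(u,y)\,dy.$$

We assume the following.

**(B1)** The density $f$ is bounded near $t$. For each $y$, the functions $g(\cdot,y)$ and $\psi_\lambda(\cdot,y)$ are continuous at $t$. The derivatives $M_\lambda^{(k)}(t)$ exist.

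**(B2)** The kernel has compact support and $\|K_1\|^2=\int K_1^2<\infty$. For $0\le q<k$, the moment $\int v^qK_1(v)\,dv$ equals $(-1)^\nu\nu!$ if $q=\nu$ and vanishes otherwise.

**(B3)** $bEN^2/EN\to0$, $nbEN\to\infty$, and $n(EN)b^{2k+1}\to d^2$ with $0\le d<\infty$.

**(M)** Each $V_\lambda(u)=\int\psi_\lambda^2(u,y)g(u,y)\,dy$ is finite near $t$ and continuous at $t$.

Only (M) goes beyond [10]. The derivatives $M_\lambda^{(k)}(t)$ appear in the bias formula there, so their existence is presupposed. The first part of (B3), which forces $b\to0$, follows from Yao's conditions $bEN\to0$ and $EN^2=O((EN)^2)$.

Write $\boldsymbol\Psi_n=(\Psi_{\lambda n})$, and define $\boldsymbol\mu=(\mu_\lambda)$, $\mathbf B=(B_\lambda)$ and $\Sigma=(\sigma_{\kappa\lambda})$ by

$$\mu_\lambda=M_\lambda^{(\nu)}(t),\qquad B_\lambda=\frac{(-1)^kd}{k!}M_\lambda^{(k)}(t)\int v^kK_1(v)\,dv,$$

$$\sigma_{\kappa\lambda}=\|K_1\|^2\int\psi_\kappa(t,y)\psi_\lambda(t,y)g(t,y)\,dy.$$

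**Theorem 1.** *Under* (A1), (B1)–(B3) *and* (M),

$$\sqrt{n\bar Nb^{2\nu+1}}\,(\boldsymbol\Psi_n-\boldsymbol\mu)\xrightarrow{\mathcal D}\mathcal N(\mathbf B,\Sigma).\tag{3}$$

*Suppose also that $n(EN)b^{2\nu+1}\to\infty$, which is automatic if $K_1\ge0$, if $\nu=0$, or if $d>0$. Then every real function $H$ that is differentiable at $\boldsymbol\mu$, with gradient $DH$ there, satisfies*

$$\sqrt{n\bar Nb^{2\nu+1}}\,[H(\boldsymbol\Psi_n)-H(\boldsymbol\mu)]\xrightarrow{\mathcal D}\mathcal N(DH^T\mathbf B,\ DH^T\Sigma\,DH).\tag{4}$$

The automatic cases follow from (B3), since (B2) forces $\nu=0$ when $K_1\ge0$. Formula (4) is the conclusion of [10, Theorem 1].

**Proof.** Fix $c\in\mathbb R^l$ and put

$$\psi=\sum_\lambda c_\lambda\psi_\lambda,\quad Z_j=\psi(T_j,Y_j)K_1\Big(\frac{t-T_j}b\Big),\quad a=(nbEN)^{-1/2},\quad r_n=\sqrt{n(EN)b^{2\nu+1}}.$$

Apply Lemma 1 with $x_j=aZ_j$, so that $\sum_i(S_i-ES)=r_nc^T(\boldsymbol\Psi_n-E\boldsymbol\Psi_n)$. The exponent in (2) is

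$$n(EN)\,ER(aZ_1)=\iint a^{-2}R\big(a\psi(t-bv,y)K_1(v)\big)\,g(t-bv,y)\,dy\,dv\longrightarrow-\tfrac12c^T\Sigma c.\tag{5}$$

Indeed, $a\to0$, so the integrand tends to $-\frac12\psi^2(t,y)K_1^2(v)g(t,y)$. It is dominated by

$$W_n(v,y)=|c|^2K_1^2(v)\sum_\lambda\psi_\lambda^2(t-bv,y)\,g(t-bv,y),$$

which meets Pratt's conditions by (B1) and (M). This majorant also gives $EZ_1^2=O(b)$.

Let $K_1$ vanish outside $[-\rho,\rho]$ and put $I_j=\mathbf 1\{|T_j-t|\le\rho b\}$. Then $Z_j=Z_jI_j$ and $EI_j=O(b)$. By Cauchy–Schwarz and symmetry,

$$(E|Z_1|)^2\le EZ_1^2\,EI_1=O(b^2),\qquad E|Z_1Z_2|=E|Z_1I_2\cdot Z_2I_1|\le E(Z_1^2I_2).$$

The right side of (2) is therefore at most

$$\frac{EN^2}{bEN}\big\{E(Z_1^2I_2)+O(b^2)\big\}.\tag{6}$$

Suppose first that $T_2$ is independent of $(T_1,Y_1)$, as in the usual reading of model (1). Then $E(Z_1^2I_2)=O(b^2)$, and (6) tends to zero by (B3). By (2), (5) and Lévy's continuity theorem, $r_n(\boldsymbol\Psi_n-E\boldsymbol\Psi_n)\xrightarrow{\mathcal D}\mathcal N(0,\Sigma)$.

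Taylor's formula with Peano's remainder and (B2) give

$$E\Psi_{\lambda n}=b^{-\nu}\int M_\lambda(t-bv)K_1(v)\,dv=\mu_\lambda+b^{k-\nu}\Big\{\frac{(-1)^k}{k!}M_\lambda^{(k)}(t)\int v^kK_1(v)\,dv+o(1)\Big\}.$$

Since $r_nb^{k-\nu}\to d$, we get $r_n(E\boldsymbol\Psi_n-\boldsymbol\mu)\to\mathbf B$. Moreover $\operatorname{var}(\bar N/EN)\le a^2bEN^2/EN\to0$, so Slutsky's theorem yields (3). When $r_n\to\infty$, the delta method yields (4).

The independence used above is not listed in [10], so we check that (6) also tends to zero when it fails. In that case $\delta=\operatorname{cov}(\mathbf 1_A(T_1,Y_1),\mathbf 1_{A'}(T_2))\ne0$ for some sets $A,A'$. Given $N=m$, independence of the times implies

$$(m-1)|\delta|=\Big|\operatorname{cov}\Big(\mathbf 1_A(T_1,Y_1),\sum_{j=2}^m\mathbf 1_{A'}(T_j)\Big)\Big|\le\sqrt{m-1}.\tag{7}$$

Thus $N\le1+\delta^{-2}$ for every $n$, and it suffices to note that

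$$E(Z_1^2I_2)\le b^{-1/2}E(I_1I_2)+E\big(Z_1^2\mathbf 1\{Z_1^2>b^{-1/2}\}\big)=o(b).\tag{8}$$

Here the first term is $O(b^{3/2})$, and the second is $o(b)$ by dominated convergence with the same $W_n$. □

Condition (M) was used only to obtain

$$b^{-1}E\Big[\psi_\lambda^2(T_1,Y_1)K_1^2\Big(\frac{t-T_1}b\Big)\Big]\longrightarrow\sigma_{\lambda\lambda}<\infty.$$

This is exactly the limit asserted for the term $Q_1$, with $\kappa=\lambda$, in Yao's proof. One may therefore replace (M) by the validity of that step.

### 2.2. The two-dimensional smoother

Lemma 1 applies equally to pairs of observations. Fix an interior point $(s,t)$, integers $0\le\nu<k$ and a bandwidth $h=h(n)$. Put

$$P_q=E[N(N-1)\cdots(N-q+1)],\qquad\widehat P=\frac1n\sum_iN_i(N_i-1),$$

and, for real functions $\phi_1,\dots,\phi_l$, define

$$\Phi_{\lambda n}=\frac1{nP_2h^{\nu+2}}\sum_{i=1}^n\sum_{j\ne j'}\phi_\lambda(T_{ij},T_{ij'},Y_{ij},Y_{ij'})K_2\Big(\frac{s-T_{ij}}h,\frac{t-T_{ij'}}h\Big).$$

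Write $\phi^*(u,v,y,y')=\phi(v,u,y',y)$, and take $g_2^*=g_2$, as (A1) permits. Let

$$G_\lambda(u,v)=\iint(\phi_\lambda g_2)(u,v,y,y')\,dy\,dy',\qquad L_q=\frac{(-1)^q}{q!}\iint K_2(u,v)(u\partial_1+v\partial_2)^q\,du\,dv,$$

so that $L_q$ is a differential operator with constant coefficients. The assumptions are as follows.

**(A2)** Given $N$, the joint law of three or four distinct observations $(T_j,Y_j)$ does not depend on their indices, on $N$ or on $n$.

**(C1)** The density $f$ is bounded near $s$ and $t$. For each $(y,y')$, the functions $g_2$ and $\phi_\lambda$ are continuous in the times at $(s,t)$. Each $G_\lambda$ is $k$ times differentiable at $(s,t)$.

**(C2)** The kernel $K_2$ is square integrable with compact support, and $K_2(u,v)=K_2(v,u)$. All its moments of total degree $q<k$, $q\ne\nu$, vanish.

**(C3)** $h\to0$, $(hP_3+h^2P_4)/P_2\to0$, $nP_2h^2\to\infty$, and $nP_2h^{2k+2}\to d^2$ with $0\le d<\infty$.

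**(M′)** Each $\iint\phi_\lambda^2g_2\,dy\,dy'$ is finite near $(s,t)$ and continuous at $(s,t)$.

Define $\mathbf m$, $\boldsymbol\Gamma$ and $\Omega$ by $m_\lambda=L_\nu G_\lambda(s,t)$, $\Gamma_\lambda=d\,L_kG_\lambda(s,t)$ and

$$\omega_{\kappa\lambda}=\|K_2\|^2\iint\big[\phi_\kappa(\phi_\lambda+\mathbf 1\{s=t\}\phi_\lambda^*)g_2\big](s,t,y,y')\,dy\,dy'.$$

**Theorem 2.** *Under* (A1), (A2), (C1)–(C3) *and* (M′),

$$\sqrt{n\widehat Ph^{2\nu+2}}\,(\boldsymbol\Phi_n-\mathbf m)\xrightarrow{\mathcal D}\mathcal N(\boldsymbol\Gamma,\Omega).$$

*If also $nP_2h^{2\nu+2}\to\infty$ and $H$ is differentiable at $\mathbf m$, with gradient $DH$ there, then*

$$\sqrt{n\widehat Ph^{2\nu+2}}\,[H(\boldsymbol\Phi_n)-H(\mathbf m)]\xrightarrow{\mathcal D}\mathcal N(DH^T\boldsymbol\Gamma,\ DH^T\Omega\,DH).$$

**Proof.** Put $\phi=\sum_\lambda c_\lambda\phi_\lambda$, $a=(nP_2h^2)^{-1/2}$ and

$$\zeta_{jj'}=\phi(T_j,T_{j'},Y_j,Y_{j'})K_2\Big(\frac{s-T_j}h,\frac{t-T_{j'}}h\Big),\qquad Z_{jj'}=\zeta_{jj'}+\zeta_{j'j}.$$

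Apply Lemma 1 to the variables $aZ_{jj'}$, $j<j'$. The centered sum is $\sqrt{nP_2h^{2\nu+2}}\,c^T(\boldsymbol\Phi_n-E\boldsymbol\Phi_n)$, and the exponent is $\frac12nP_2ER(aZ_{12})$.

If $s\ne t$, then $\zeta_{12}\zeta_{21}=0$ for small $h$, so the exponent equals $nP_2ER(a\zeta_{12})$. If $s=t$, then $Z_{12}$ is $\zeta_{12}$ with $\phi+\phi^*$ in place of $\phi$. Substitute $(s-hu,t-hv)$ for the times and use dominated convergence as in (5). The majorants are constant multiples of $K_2^2\sum_\lambda\phi_\lambda^2g_2$ and $K_2^2\sum_\lambda(\phi_\lambda^2+\phi_\lambda^{*2})g_2$, respectively. In both cases the exponent tends to $-\frac12c^T\Omega c$, and $EZ_{12}^2=O(h^2)$.

Let $K_2$ vanish outside $[-\rho,\rho]^2$, and let $I_j$ indicate that $T_j$ is within $\rho h$ of $s$ or $t$. Two distinct pairs share one index or none. By Cauchy–Schwarz, the right side of (2) is thus at most

$$\frac{P_3E(Z_{12}^2I_3)+P_4E(Z_{12}^2I_3I_4)}{P_2h^2}+O(h^2P_2).\tag{9}$$

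The last term tends to zero, because

$$h^2P_2\le\eta_n:=\frac{h^2E[N^2(N-1)^2]}{P_2}=\frac{h^2(P_4+4P_3+2P_2)}{P_2}\to0.$$

If the possible values of $N$ are unbounded as $n$ varies, apply the argument of (7) to the disjoint pairs $(T_3,T_4),(T_5,T_6),\dots$. It shows that $(T_3,T_4)$ is independent of $(T_1,T_2,Y_1,Y_2)$, so the fraction in (9) is $O((hP_3+h^2P_4)/P_2)$. Otherwise $P_3+P_4=O(P_2)$, and truncating $Z_{12}^2$ at $h^{-1/2}$ as in (8) gives $E(Z_{12}^2I_3I_4)\le E(Z_{12}^2I_3)=o(h^2)$. Hence (9) tends to zero in either case.

Finally, Taylor's formula gives $E\Phi_{\lambda n}=m_\lambda+h^{k-\nu}\{L_kG_\lambda(s,t)+o(1)\}$, and $\operatorname{var}(\widehat P/P_2)\le a^2\eta_n\to0$. Lévy's theorem, Slutsky's theorem and the delta method complete the proof. □

Besides adding (M′), this statement corrects [10, Theorem 2] in three ways.

1. The normalizer is $\widehat P$ in place of $\bar N(\bar N-1)$. For $N$ uniform on $\{2,3,4,5\}$, these converge to $10$ and $8.75$, respectively.
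2. On the diagonal, the pairs $(j,j')$ and $(j',j)$ enter the same window, which doubles the variance for symmetric $\phi_\lambda$. This factor appears for the covariance estimator in [11].
3. The kernel moments are required to vanish individually, and the centering and bias carry the Taylor coefficients in $L_q$.

Our (C3) follows from Yao's conditions whenever $\liminf P_2>0$. Those conditions include $hEN^3\to0$, $EN^4=O(EN\,EN^3)$ and $nEN^2h^{\nu+2}\to\infty$, and one always has $EN^2\le2P_2+1$.

## 3. Application to estimation of the mean function

For the Nadaraya–Watson estimator

$$\hat\mu(t)=\sum_{i,j}K_1\Big(\frac{t-T_{ij}}b\Big)Y_{ij}\Big/\sum_{i,j}K_1\Big(\frac{t-T_{ij}}b\Big),$$

condition (M) reduces to continuity of the variance function. Let $f(u)$, $\mu(u)=E(Y\mid T=u)$ and $\tau^2(u)=\operatorname{var}(Y\mid T=u)$ be computed from $g$. The following is the corresponding form of [10, Corollary 1].

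**Corollary 1.** *Assume* (A1), (B2) *and* (B3) *with $\nu=0$ and $k=2$. Suppose that $f(t)>0$, that $f$ and $\mu$ are twice differentiable at $t$, and that $\tau^2$ and every $g(\cdot,y)$ are finite and continuous at $t$. Then*

$$\sqrt{n\bar Nb}\,[\hat\mu(t)-\mu(t)]\xrightarrow{\mathcal D}\mathcal N\left(\frac d2\Big\{\mu''(t)+\frac{2\mu'(t)f'(t)}{f(t)}\Big\}\int v^2K_1(v)\,dv,\ \frac{\tau^2(t)\|K_1\|^2}{f(t)}\right).$$

**Proof.** Take $\psi_1=y-\mu(t)$, $\psi_2=1$ and $H(x_1,x_2)=x_1/x_2$. Then $M_1=\{\mu-\mu(t)\}f$, $V_1=[\tau^2+\{\mu-\mu(t)\}^2]f$ and $M_2=V_2=f$. Thus (B1) and (M) hold, and (4) applies with $DH=(1/f(t),0)^T$. □

## 4. Failure without the added conditions

In both examples $N\equiv1$, so conditions on pairs of observations are vacuous. We take $T$ uniform on $[-1,1]$, $t=0$, $l=1$ and $\psi_1(u,y)=y$.

**Example 1** (condition (M) cannot be omitted). Let $U$ be uniform on $(0,1)$ and let $\xi,\varepsilon$ be standard normal, with $T,U,\xi,\varepsilon$ independent. In (1), set $X(0)=0$ and

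$$X(u)=\mathbf 1\{U<u^2\}(u^{-2}-1)^{1/2}\xi,\qquad u\ne0.$$

Then $EX(u)=0$ and $EX^2(u)\le1$. With $\varphi$ the standard normal density,

$$g(u,y)=\tfrac12\{(1-u^2)\varphi(y)+|u|^3\varphi(uy)\}.$$

For $u\ne0$ and $q\le3$, the $q$th derivative of $|u|^3\varphi(uy)$ in $u$ is $O(|u|^{3-q})$ uniformly in $y$. Hence $g$ is twice differentiable in $u$, and both $g$ and $\partial_u^2g$ are Lipschitz in $u$ uniformly in $y$.

Choose $K_1=\frac12\mathbf 1_{[-1,1]}$, $\nu=0$, $k=2$ and $b=n^{-1/5}$. All hypotheses of [10, Theorem 1] hold. Since $V_1(0)=1/2$, that theorem predicts the limit $\mathcal N(0,1/4)$ for $\sqrt{nb}\,\Psi_{1n}$.

However, $V_1(u)=1-u^2/2$ for $u\ne0$, so the variance of $\sqrt{nb}\,\Psi_{1n}$ tends to $1/2$. Also $E(|Y|^{5/2}\mid T=u)=O(|u|^{-1/2})$, so the Lyapunov ratio of order $5/2$ is

$$O\big(n(nb)^{-5/4}b^{1/2}\big)=O(n^{-1/10}).$$

The true limit is therefore $\mathcal N(0,1/2)$.

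**Example 2** (the rate condition in (4) cannot be omitted for signed kernels). Let $Y$ be standard normal and independent of $T$. Take $K_1(v)=-\frac32v\mathbf 1_{[-1,1]}(v)$, $\nu=1$, $k=3$ and $b=n^{-1/3}$. The bandwidth conditions of [10] hold with $d=0$, but $nb^3=1$. By (3), $\Psi_{1n}\xrightarrow{\mathcal D}\mathcal N(0,3/4)$. For $H(x)=x^2$, the left side of (4) thus converges to $\frac34\chi_1^2$, which is not normal.

## 5. Discussion

Inequality (2) shows why within-subject dependence disappears from the limit. The exponent depends only on the law of one summand, and the dependence enters only through products of two distinct summands. For this reason Theorem 1 needs neither the condition on $EN^3$ and $EN^4$ nor the continuity of $g_2$ imposed in [10]. A singular $\Sigma$ and an unbounded kernel require no separate treatment.

The argument is confined to sampling plans in which these products are negligible. When $bEN^2/EN$ does not tend to zero, the within-subject covariance generally contributes to the limit, and we refer to [9,11] for that regime. Fixed designs are not treated here.

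## References

[1] R. Arratia, L. Goldstein, L. Gordon, Two moments suffice for Poisson approximations: the Chen–Stein method, Ann. Probab. 17 (1989) 9–25.

[2] P.K. Bhattacharya, H.G. Müller, Asymptotics for nonparametric regression, Sankhyā Ser. A 55 (1993) 420–441.

[3] M.V. Boutsikas, E. Vaggelatou, A new method for obtaining sharp compound Poisson approximation error estimates for sums of locally dependent random variables, Bernoulli 16 (2010) 301–330.

[4] B.V. Gnedenko, A.N. Kolmogorov, Limit Distributions for Sums of Independent Random Variables, Addison-Wesley, Cambridge, MA, 1954.

[5] B.E. Hansen, S. Lee, Asymptotic theory for clustered samples, J. Econometrics 210 (2019) 268–290.

[6] J.D. Hart, T.E. Wehrly, Kernel regression estimation using repeated measurements data, J. Amer. Statist. Assoc. 81 (1986) 1080–1088.

[7] X. Lin, R.J. Carroll, Nonparametric function estimation for clustered data when the predictor is measured without/with error, J. Amer. Statist. Assoc. 95 (2000) 520–534.

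[8] J.W. Pratt, On interchanging limits and integrals, Ann. Math. Statist. 31 (1960) 74–77.

[9] Y. Shimizu, Nonparametric regression under cluster sampling, arXiv:2403.04766, 2024.

[10] F. Yao, Asymptotic distributions of nonparametric regression estimators for longitudinal or functional data, J. Multivariate Anal. 98 (2007) 40–56.

[11] X. Zhang, J.-L. Wang, From sparse to dense functional data and beyond, Ann. Statist. 44 (2016) 2281–2321.
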